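# Learning Data Structures with Few Hidden Units: Sharp Conditions for Unimodal Error Surfaces in Recursive Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many hidden units a recursive neural network needs for its error surface to be unimodal, in the sense that all strict sublevel sets are connected. The conditions of Gori, Frasconi and Sperduti require either separable or decoupled classes, or a number of units that grows with the size of the training graphs. We prove that $L+1$ units suffice for every set of $L$ graphs, whatever their size, depth, labels and classes. Under a generalized form of decoupling, $\min\{L,\beta\}+1$ units suffice, where $\beta\ge1$ is the brotherhood index, and $\beta$ units exclude all suboptimal local minima. None of these bounds can be lowered by one unit. In particular, the decoupling theorems as originally stated, with no condition on the number of units, fail at every width. The main tool is a codimension bound, derived from Ax's transcendence theorem, for the set of weights at which the states of distinct graphs become linearly dependent.

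## 1 Introduction

A recursive neural network classifies a labeled acyclic graph by applying one layer of $n$ units, with the same weights, at every node. Gori, Frasconi and Sperduti [7] state that its error function is unimodal if the labels of the two classes are linearly separable, or if the classes are decoupled by a label or by a pointer. Earlier conditions of this kind concern feedforward networks [9] and sequences [2]. For other training sets, they ask for as many units as there are distinct subgraphs (the *power pointer* [6]), and they propose the *brotherhood index* as a smaller substitute. Such indices were later refined by a reduction algorithm [8]. Both the power pointer and the brotherhood index are unbounded even on training sets of two graphs.

The feedforward theory has changed since then. The result of Yu and Chen [17], which the power pointer condition generalizes, was refuted by Ding, Li and Sun [5]: suboptimal local minima can exist at every width. What width does control is the topology of the sublevel sets. With $L$ examples, a layer of $L$ units removes bad valleys [12, 14, 16]. Nguyen [15] proved that a first layer of $L+1$ units connects all sublevel sets of a pyramidal network, for a class of surjective activations. That argument disconnects a redundant unit and then rewrites its weights. It does not carry over to a recursive network, where a unit that is redundant at the top of a graph is still in use at every other node.

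In this paper we obtain the following bounds. Here $L$ is the number of training graphs, $\beta$ is the brotherhood index, and frontier decoupling is a common generalization of the conditions in Section 3.

| Property | Training sets | Holds for | Can fail for |
|---|---|---|---|
| Unimodal error | all | $n\ge L+1$ | $n=L$ |
| No bad valley | all | $n\ge L$ | $n=L-1$ |
| Unimodal error, no bad valley | frontier decoupled | $n\ge\beta+1\ge2$ | $n=\beta$ |
| No suboptimal local minimum | frontier decoupled | $n\ge\beta$ | $n=\beta-1$ |

The first line removes both the hypotheses of [7] on the data and the dependence on the size of the graphs. To our knowledge it is new for recurrent networks on sequences as well. All the counterexamples are label decoupled, so the bounds are optimal even under the hypothesis of [7, Theorem 4.2].

Bounds independent of graph size were known for interpolating trees [10] and for distinguishing graphs (see [4]). Such results provide good weights, whereas we must show that the bad weights cannot separate the weight space. We use Ax's theorem [1] for this. The closest use of it that we know is by Marcotte and Bruna [13], who apply it on analytic hypersurfaces in a study of interpolation by self-attention networks.

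## 2 Recursive networks and their error surface

The state of a node depends only on the tree obtained by unfolding the graph below it, so we identify graphs with their unfoldings. A tree $t$ has a root label $u_t\in\mathbb R^m$, whose first component is the constant 1. For each *pointer* $k=1,\dots,o$ it has either a child $t[k]$ or no child. Its state is

$$x_t=\sigma\Big(Bu_t+\sum_{k=1}^o A_kx_{t[k]}\Big)\in\mathbb R^n, \tag{1}$$

where a missing child has state 0. We take $\sigma=\tanh$, the symmetric logistic function, in keeping with the output range $[-1,1]$ in [7].

A training set consists of distinct trees $s_1,\dots,s_L$ with targets $d_l\in\{-1,1\}$. The error is

$$E(A,B,C)=\sum_{l=1}^L\psi(d_lf_l),\qquad f_l=C^\top x_{s_l}, \tag{2}$$

where $\psi$ is continuous, nonincreasing, and tends to 0 at $+\infty$. We call $\psi$ *regular* if it is $C^2$, $\psi'<0$ everywhere, and $\psi''(0)>0$. The quadratic error $(d_l-\sigma(f_l))^2$ and the cross-entropy are regular.

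The origin is always a stationary point of (2), so unimodality cannot mean the absence of suboptimal stationary points. We use the following definition, and treat local minima separately in Section 4.3.

**Definition 2.1** *A* valley *is a connected component of a set $\{E<\lambda\}$. It is* bad *if the infimum of $E$ on it exceeds $\inf E$. The error is* unimodal *if $\{E<\lambda\}$ is nonempty and connected for every $\lambda>0$.*

A unimodal error has infimum zero and no bad valley. Any two weight vectors are joined by a path on which the error exceeds the larger of their two errors by as little as we wish.

We use two standard facts.

**(F1)** The zero set $Z$ of a real analytic function on $\mathbb R^P$ is a countable union of analytic submanifolds [3]. We say that $Z$ has codimension at least $\kappa$ if all of them do. If the function is not identically zero, $Z$ is nowhere dense. If $Z$ has codimension at least 2, then $O\setminus Z$ is connected for every connected open set $O$. Indeed, given two points of a ball outside $Z$, the lines joining them to $Z$ cover a null set, so almost every intermediate point gives a two-segment path that avoids $Z$.

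**(F2)** An open subset of a product $X\times Y$ is connected if its projection to $X$ and all its fibers over that projection are connected.

## 3 Decoupled learning tasks

Let $T$ be the set of distinct subtrees of the training set, so that $|T|$ is the power pointer. Let $T_k\subseteq T$ contain those that occur as a $k$-th child. The *brotherhood index* is $\beta=\max_k|T_k|$.

The *code* $\phi_t$ of $t\in T$ is the vector $u_t$ followed by $o$ blocks. The $k$-th block is the one-hot encoding of $t[k]$ in $T_k$, or zero if that child is missing. Distinct trees have distinct codes.

**Definition 3.1** *A vector $q$ is a* weak separator *if $d_l\,q\cdot\phi_{s_l}\ge0$ for all $l$. The* core *is the set of examples on which every weak separator vanishes, and $\gamma$ is its size.*

The core can be found by linear programming. Adding weak separators gives one, $q^*$, that vanishes exactly on the core.

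The conditions of Theorems 4.1–4.3 of [7] are as follows.

- **(H1)** The labels occurring in positive graphs are strictly linearly separable from those occurring in negative graphs.
- **(H2)** Some nonnegative label component vanishes throughout one class and is positive somewhere in each graph of the other class.
- **(H3)** Some pointer is used in all the graphs of one class and in none of the other.

Nonnegativity in (H2) is our addition. It is automatic for the one-hot labels to which [7] applies the condition.

The *address* of a node is the sequence $\pi$ of pointers leading to it from the root. Its *type* is the vector in $\mathbb N^o$ that counts each pointer in $\pi$. Write $u(l,\pi)$ for the label at address $\pi$ in $s_l$.

**Definition 3.2** *Let $S$ be a set of examples and $q\in\mathbb R^m$. A pair $(l,\pi)$ with $l\in S$ is* active *if $q\cdot u(l,\pi)\ne0$. We call $(q,\alpha)$ a* witness *for $S$ if $\alpha$ is maximal, in the componentwise order, among the types of active pairs, and $d_l\,q\cdot u(l,\pi)>0$ for every active pair of type $\alpha$. The training set is* frontier decoupled *if every nonempty $S$ has a witness.*

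**Proposition 3.1** *A training set is frontier decoupled if it satisfies (H1), (H2) or (H3), or if the class is a function of the depth. Every frontier decoupled set has $\gamma=0$.*

*Proof.* If $S$ lies in one class, take $q=\pm e_1$ and any maximal type. Otherwise, under (H1) or (H2), let $q$ be the separating vector or plus or minus the marked coordinate, and take any maximal active type. Under (H3), take $q=\pm e_1$ and a type that is maximal among those containing the marked pointer. For depth, take $q=\pm e_1$ and the type of a longest address in $S$.

Suppose that the core is nonempty and has a witness $(q,\alpha)$. Sum $q\cdot u$ over the nodes of $t$ with address of type $\alpha$. The result is $q\cdot u_t$ if $\alpha=0$, and is otherwise a sum of functions of the individual children of $t$. Hence it equals $\tilde q\cdot\phi_t$ for some $\tilde q$. On the core, $d_l\,\tilde q\cdot\phi_{s_l}$ is nonnegative and not always zero. Adding a large multiple of $q^*$ gives a weak separator that does not vanish on the core, a contradiction. ∎

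## 4 Conditions for unimodal learning

Our main result applies to every training set.

**Theorem 4.1** *The error function is unimodal if $n\ge2$ and*

$$n>\min\{L,\ \max\{\beta,\gamma\}\}. \tag{3}$$

*It has no bad valley if $n\ge L$.*

For frontier decoupled sets, (3) reads $n>\min\{L,\beta\}$.

**Example 4.1** Take $L$ complete binary trees of depth $h$ with all labels distinct, and assign classes arbitrarily. The power pointer is $L(2^{h+1}-1)$ and the brotherhood index is $L(2^h-1)$. By Theorem 4.1, $L+1$ units suffice for every $h$.

The two alternatives in (3) are proved in Sections 4.1 and 4.2.

### 4.1 Conditions related to the number of graphs

We use the following case of [1, Theorem 3].

**Ax's theorem.** *Let $y_1,\dots,y_r$ be real analytic functions on a ball, linearly independent over $\mathbb Q$ modulo constants, and let $\rho$ be the generic rank of their Jacobian. Then*

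$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_r,\exp y_1,\dots,\exp y_r)\ge r+\rho .$$

**Theorem 4.2 (rank of the states)** *Let $s_1,\dots,s_L$ be distinct trees and $n\ge L$. The set $Z$ of weights $(A,B)$ at which $x_{s_1},\dots,x_{s_L}$ are linearly dependent has codimension at least $n-L+1$.*

This is the codimension of the rank-deficient matrices among all $n\times L$ matrices. In this respect, weight sharing costs nothing.

*Proof.* The set $Z$ is the zero set of a Gram determinant. Let $P$ be the number of weights in $\theta=(A,B)$. Let $\mathcal H\subseteq\mathbb R^P$ be an analytic submanifold of codimension $\kappa\le n-L$, parametrized by a ball. By (F1), it suffices to show that $\mathcal H\not\subseteq Z$. We regard all weights and states as elements of the fraction field $\mathcal M$ of the analytic functions on this ball.

Let $\theta_i$ be the vector of incoming weights of unit $i$. For $t\in T$ put

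$$\xi_t=(u_t,x_{t[1]},\dots,x_{t[o]}),\qquad z_{ti}=\theta_i\cdot\xi_t,$$

so that $x_{ti}=\sigma(z_{ti})$. Let $V$ be the $\mathbb Q$-span of all the $z_{ti}$, and let $F=\mathbb R(\exp y:y\in V)$. The entries of every $\xi_t$ lie in $F$.

Let $r$ be the dimension of $V$ modulo constants. For any basis $y_1,\dots,y_r$ of $V$ modulo constants, $F$ is algebraic over $\mathbb R(\exp y_1,\dots,\exp y_r)$. We may therefore write $\operatorname{trdeg}_{\mathbb R}F=r-\delta$ with $\delta\ge0$.

*Step 1: most units have weights that are algebraically independent over $F$.* Let $K$ be the field generated over $\mathbb R$ by the $y_j$ and their exponentials. Ax's theorem gives $\operatorname{trdeg}_{\mathbb R}K\ge r+\rho$.

The differentials of the elements of $K$ span a space of dimension $\rho$ over $\mathcal M$, and those of the weights span a space of dimension $P-\kappa$. So we can choose $P-\kappa-\rho$ weights whose differentials are independent modulo the first space. These weights are algebraically independent over $K$, because an element algebraic over a field has its differential in the span of the differentials of that field. Since $K\subseteq F(\theta)$,

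$$\operatorname{trdeg}_{\mathbb R}F(\theta)\ge r+P-\kappa,\qquad\text{hence}\qquad \operatorname{trdeg}_FF(\theta)\ge P-(\kappa-\delta).$$

Deleting at most $\kappa-\delta$ weights thus leaves a family that is algebraically independent over $F$. Let $I_0$ be the set of units with no deleted weight. Then $|I_0|\ge n-\kappa+\delta\ge L+\delta$.

*Step 2: $L$ of these units have independent exponentials.* The vectors $\xi_t$ generate a finitely generated torsion-free abelian group. Let $\zeta_1,\dots,\zeta_h$ be a $\mathbb Z$-basis of it. The functions $\theta_i\cdot\zeta_j$, for $i\in I_0$ and $j\le h$, belong to $V$.

They are linearly independent over $\mathbb Q$ modulo constants. Indeed, if $\sum_i\theta_i\cdot\sum_jc_{ij}\zeta_j$ is constant with rational $c_{ij}$, then Step 1 gives $\sum_jc_{ij}\zeta_j=0$ for each $i$, so all $c_{ij}$ vanish.

Extend these functions to a basis of $V$ modulo constants. The $r$ exponentials of this basis have transcendence degree $r-\delta$, so deleting a suitable $\delta$ of them leaves an algebraically independent family. Hence there is $I\subseteq I_0$ with $|I|=L$ such that

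$$w_{ij}=\exp(\theta_i\cdot\zeta_j),\qquad i\in I,\ j\le h,$$

are algebraically independent over $\mathbb R$.

*Step 3: the $\xi_t$ are distinct.* Fix $i\in I$. By Step 1, the map $\xi\mapsto\theta_i\cdot\xi$ is injective on vectors with entries in $F$. As $\sigma$ is injective, $x_t=x_{t'}$ implies $\xi_t=\xi_{t'}$. Also $x_t\ne0$, because $\xi_t$ has first entry 1.

Now if $\xi_t=\xi_{t'}$, then $t$ and $t'$ have the same label and the same missing children, and their corresponding children have the same $\xi$. Induction on the depth gives $t=t'$.

*Step 4: a nonzero minor.* Write $\xi_{s_l}=\sum_j\nu_{lj}\zeta_j$ with $\nu_l\in\mathbb Z^h$. The $\xi_{s_l}$ are distinct and have first entry 1. So $\nu_l\ne0$, and $\nu_l\ne\pm\nu_{l'}$ for $l\ne l'$. For $i\in I$, in multi-index notation,

$$x_{s_li}=R_l(w_{i1},\dots,w_{ih}),\qquad R_l(w)=\frac{w^{2\nu_l}-1}{w^{2\nu_l}+1}.$$

The rational functions $R_l$ are linearly independent over $\mathbb R$. To see this, choose $g\in\mathbb R^h$ so that the numbers $|g\cdot\nu_l|$ are nonzero and distinct, and substitute $w_j=\exp(\tau g_j)$. We obtain the functions $\tanh(\tau\,g\cdot\nu_l)$, whose derivatives decay at distinct exponential rates as $\tau\to\infty$.

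For $L$ linearly independent functions there are $L$ points at which the evaluation matrix is nonsingular. Thus $\det[R_l(w_i)]_{i\in I,\,l\le L}$ is a nonzero rational function of $Lh$ variables. By Step 2, it is nonzero in $\mathcal M$. This minor of the state matrix does not vanish identically on $\mathcal H$, so $\mathcal H\not\subseteq Z$. ∎

*Proof of Theorem 4.1, the statements involving $L$.* Let $n\ge L$. Valleys are open and $Z$ is nowhere dense, so each valley contains a point with $(A,B)\notin Z$. There we can choose $g$ with $d_l\,g^\top x_{s_l}=1$ for all $l$. Along the ray $C+\tau g$ the error is nonincreasing and tends to zero. So no valley is bad.

Let $n>L$ and $\lambda>0$. The complement of $Z$ is connected by (F1). The open set $\{f\in\mathbb R^L:\sum_l\psi(d_lf_l)<\lambda\}$ is nonempty. It is connected, since from any two of its points we can raise the margins $d_lf_l$ to a common value.

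For $(A,B)\notin Z$, the set $\{C:E(A,B,C)<\lambda\}$ is the preimage of that set under a surjective linear map, so it too is nonempty and connected. By (F2), the part of $\{E<\lambda\}$ lying over the complement of $Z$ is connected. This part is dense in $\{E<\lambda\}$, which is therefore connected. ∎

For $n>L$, the same argument connects the strict sublevel sets of any convex function of $(f_1,\dots,f_L)$. It thus covers least squares regression as well.

### 4.2 Conditions related to the graph topology

Consider the flat network with one hidden layer of $n$ units that reads the codes. Its error is

$$G(W,C)=\sum_l\psi\big(d_l\,C^\top\sigma(W\phi_{s_l})\big).$$

Let $X_k$ be the matrix with columns $x_t$, $t\in T_k$. Define $\Phi(A,B,C)=(W,C)$ by

$$W=[B,M_1,\dots,M_o],\qquad M_k=A_kX_k .$$

Then $x_t=\sigma(W\phi_t)$ for all $t\in T$, and $E=G\circ\Phi$.

**Theorem 4.3 (reduction to a flat network)** *If $n>\beta$, the valleys of $E$ are exactly the preimages under $\Phi$ of the valleys of $G$.*

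*Proof.* It suffices to show that $\Phi^{-1}(O)$ is nonempty and connected for each nonempty connected open set $O$.

For arbitrary $W$, let $X_k(W)$ have columns $\sigma(W\phi_t)$, $t\in T_k$. Let $Z$ be the set of $(W,C)$ for which some $X_k(W)$ has dependent columns. Theorem 4.2, applied to single nodes with labels $\phi_t$, shows that $Z$ has codimension at least 2. So $O\setminus Z$ is nonempty and connected.

By induction on the depth, the fiber of $\Phi$ over $(W,C)$ is the affine space given by the equations $A_kX_k(W)=M_k$. Off $Z$, the formula $A_k=M_kX_k(W)^+$, with the pseudoinverse, gives a continuous right inverse of $\Phi$. Thus $\Phi^{-1}(O\setminus Z)$ is a union of connected fibers, each meeting the connected image of $O\setminus Z$ under this right inverse. It is therefore connected.

Finally, $\Phi^{-1}(Z)$ is the zero set of a product of Gram determinants, and this analytic function is not identically zero. Hence $\Phi^{-1}(O\setminus Z)$ is dense in the open set $\Phi^{-1}(O)$. ∎

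The next lemma completes the proof of Theorem 4.1.

**Lemma 4.1** *If $n\ge2$ and $n>\gamma$, then $G$ is unimodal.*

*Proof.* Fix $\lambda>0$ and put

$$\hat G(W,C)=\sum_{l\in\text{core}}\psi\big(d_l\,C^\top\sigma(W\phi_{s_l})\big)+(L-\gamma)\,\psi(\|C\|_1).$$

We first show that $\{\hat G<\lambda\}$ is nonempty and connected. By Theorem 4.2 and (F1), the matrices $W$ for which the core states are independent form a connected dense open set. As in Section 4.1, it suffices to show that the fiber $\{C:\hat G(W,C)<\lambda\}$ is nonempty and connected for each such $W$.

If $\gamma=0$, the fiber is $\mathbb R^n$ or the exterior of an $\ell^1$ ball. It is connected because $n\ge2$.

If $\gamma\ge1$, choose $\varrho$ with $L\psi(\varrho)<\lambda$. No margin exceeds $\|C\|_1$, so the fiber contains the nonempty convex set on which all core margins exceed $\varrho$. We join an arbitrary point $C$ of the fiber to this set.

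Choose $g$ with all core margins equal to 1, and $\tau>0$ such that the core margins of $C+\tau g$ exceed $\varrho$. Choose $w\ne0$ orthogonal to the core states. By convexity, the norm $\|\cdot\|_1$ is nondecreasing along at least one of the rays from $C$ in the directions $\pm w$. Follow that ray until the norm has grown by $\tau\|g\|_1$, and then move along a segment by $\tau g$. The core margins never decrease and the norm never falls below its initial value. So the path stays in the fiber, and it ends in the convex set.

Now consider the open set

$$U=\{(W,C,y):\ y\in\mathbb R^n,\ G(W+yq^{*\top},C)<\lambda\}.$$

Let $\epsilon_i$ be the sign of $C_i$, with $\epsilon_i=1$ if $C_i=0$. Increasing $\epsilon_iy_i$ leaves the core margins fixed and decreases no other margin. As all $\epsilon_iy_i\to\infty$, the other margins tend to their upper bound $\|C\|_1$.

Therefore $U$ projects exactly onto $\{\hat G<\lambda\}$. Its fibers are connected, since any two values of $y$ can be moved monotonically to a common one. By (F2), $U$ is connected, and so is its image $\{G<\lambda\}$ under $(W,C,y)\mapsto(W+yq^{*\top},C)$. ∎

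### 4.3 Conditions related to decoupling

A unimodal error may still have flat suboptimal local minima. Frontier decoupling excludes these too. The proof uses a device familiar from linear networks [11]: a point near a local minimum that has the same error is again a local minimum.

**Theorem 4.4 (frontier decoupling)** *Let $\psi$ be $C^1$, with $\psi'<0$ wherever $\psi>0$. If the training set is frontier decoupled and $n\ge\beta$, then every local minimum has $E=0$.*

*Proof.* Suppose that a local minimum has $E>0$. Let $S$ be the set of examples with positive error, and let $(q,\alpha)$ be a witness for $S$. The numbers $r_l=-\psi'(d_lf_l)$ are positive on $S$ and zero elsewhere.

*The case $C=0$.* Here $S$ contains all the examples, and all nearby points with $C=0$ are local minima. Stationarity in $C$ gives $\sum_ld_lx_{s_l}=0$ on an open set of $(A,B)$, hence everywhere by analyticity. Put $A_k=\lambda_kI$ and $B=\tau e_1q^\top$, and differentiate at $\tau=0$. This gives

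$$\sum_{l,\pi}d_l\,\big(q\cdot u(l,\pi)\big)\,\lambda^{\operatorname{type}\pi}=0\qquad\text{for all }\lambda\in\mathbb R^o .$$

The coefficient of $\lambda^\alpha$ is positive, a contradiction. From now on $C\ne0$.

*Removing pointers of full rank.* Let $\mathcal K$ be the set of pointers for which $X_k$ has rank $n$. These matrices are square, because $n\ge\beta$. Delete the edges with pointers in $\mathcal K$, append the corresponding blocks of $\phi_t$ to the label of each $t$, and treat $M_k=A_kX_k$ as the free weight matrix of the $k$-th block.

The new network has the same states. It is also at a local minimum, since $A_k=M_kX_k^{-1}$ converts nearby new weights into nearby old weights with the same states.

The set $S$ still has a witness. If $\alpha$ involves no pointer of $\mathcal K$, keep $(q,\alpha)$, padding $q$ with zeros. Otherwise take an active pair $(l,\pi)$ of type $\alpha$, and write $\pi=\pi_1k\pi_2$, where $k$ is its first pointer in $\mathcal K$. Let $t$ be the subtree of $s_l$ at $\pi_1k$, and let $\tilde q$ be $d_l$ times the coordinate vector of $t$ in block $k$.

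If $(l',\pi')$ is active for $\tilde q$, then $(l',\pi'k\pi_2)$ is active for $q$, with label $u(l,\pi)$. If also $\operatorname{type}\pi'\ge\operatorname{type}\pi_1$, the maximality of $\alpha$ forces equality, and then $d_{l'}=d_l$. So $(\tilde q,\operatorname{type}\pi_1)$ is a witness.

We may thus assume that each pointer $k$ has a vector $w_k\ne0$ orthogonal to the states of all $k$-th children. Normalize it so that its first nonzero entry is positive.

*The frontier coefficient.* Let $p=(1,\varepsilon,\dots,\varepsilon^{n-1})^\top$ with $\varepsilon>0$. Replacing each $A_k$ by $A_k^\lambda=A_k+\lambda_kpw_k^\top$ changes no state. For small $\lambda$ we are still at a local minimum, so the derivative of $E$ with respect to $B$ in the direction $pq^\top$ vanishes:

$$\sum_{l\in S}\ \sum_{\pi=k_1\cdots k_h}r_l\,d_l\,\big(q\cdot u(l,\pi)\big)\,C^\top D_0A^\lambda_{k_1}D_1\cdots A^\lambda_{k_h}D_h\,p=0 .$$

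Here $D_j$ is the positive diagonal matrix of derivatives of $\sigma$ at the $j$-th node along $\pi$ in $s_l$. It depends on neither $\lambda$ nor $\varepsilon$.

The left side is a polynomial in $\lambda$. By maximality, only active pairs of type $\alpha$ contribute to the coefficient of $\lambda^\alpha$. Each contributes a positive multiple of

$$(C^\top D_0p)\,(w_{k_1}^\top D_1p)\cdots(w_{k_h}^\top D_hp).$$

For small $\varepsilon$, every such product has the sign of the first nonzero entry of $C$. The coefficient is therefore nonzero, a contradiction. ∎

### 4.4 Sharpness of the topological indices

**Theorem 4.5** *Let $\psi$ be regular and $n\ge1$. For each of the following statements there is a training set, with $\inf E=0$ for $n$ units, that satisfies it.*

- *(a) $L=n$, conditions (H1)–(H3) hold, and $\{E<\psi(0)\}$ is disconnected.*
- *(b) $L=n+1$, conditions (H1)–(H3) hold, and there are a bad valley and a suboptimal local minimum.*
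- *(c) $\beta=n$, condition (H2) holds, and there is a bad valley.*
- *(d) $\beta=n+1$, condition (H2) holds, and there is a suboptimal local minimum.*

Part (b) contradicts Theorems 4.1–4.3 of [7] as printed, whether unimodality refers to valleys or to local minima. Their proofs were deferred to a technical report that we have not seen, and which may contain further assumptions.

All our labels have the form $(1,a,v)$ with $a\ge0$ and $v\in\mathbb R^n$. We will have $a=0$ throughout the negative graphs and $a>0$ at every positive root, which gives (H2). It also gives $\inf E=0$. Indeed, for small $\tau>0$ the single unit $x_t=\sigma(a_t-\tau+\sum_kx_{t[k]})$ has the correct sign on every example, and we can scale $C$.

Call a closed set $Q$ of weights a *trap* if $\inf_QE>0$ and some point of $Q$ has error below $\inf_{\partial Q}E$. A trap contains a bad valley. A compact trap also contains a local minimum with positive error. We write $\mathbf 1$ for the vector of ones.

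For (a) and (b) we build a tree that detects when the weights leave a given region.

**Lemma 4.2** *Let $o=3$. There is a norm $\|\cdot\|$ with the following property. For each $R>0$ there are affine coordinates $\Delta$ for $(A,B)$ and a tree $s$, with $a\ge1$ at all nodes, such that, uniformly on $\|\Delta\|\le1$ as $R\to\infty$:*

1. *coordinates $2,\dots,n$ of $x_s$ tend to 1;*
2. *the first coordinate of $x_s$ tends to 1 at $\Delta=0$, and to $-1$ on $\|\Delta\|=1$;*
3. *the state of any fixed leaf $(1,0,v)$ tends to $\sigma(v)$.*

*Proof.* Put $H_1=I$, $H_2=-I$ and $H_3=\mathbf 1\mathbf 1^\top$. Define $\Delta=(b,\tilde b,\Gamma,P_1,P_2,P_3)$ by writing the argument of $\sigma$ in (1) as

$$z=\Big(I+\frac\Gamma R\Big)\Big(v+R^2\sum_kH_kx_{t[k]}\Big)+\frac1R\Big(b+(a-1)\tilde b+\sum_kP_kx_{t[k]}\Big).$$

This is an invertible affine change of coordinates, and property 3 is immediate. The estimates below are uniform for bounded $\Delta$. All nodes have $a=1$ unless stated otherwise.

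*Probes.* Each of the following trees $p$ has state $x_p=x_p^0+h_p(\Delta)/R+O(R^{-2})$, where $h_p$ is linear and neither $x_p^0$ nor $h_p$ depends on $R$.

- The leaf with $v=0$ has $h_p=b$.
- The leaf with $v=0$ and $a=2$ has $h_p=b+\tilde b$.
- For $j\le n$, the leaf with $v=e_j$ has $h_p=\operatorname{diag}(\sigma'(e_j))(b+\Gamma e_j)$.
- Let $k\le3$, and let $w$ range over a basis of $\mathbb R^n$ contained in $\{-1,1\}^n$. Take a root with $v=-R^2H_kw$ whose only child, at pointer $k$, is the leaf with $v=Rw$. That leaf has state $w+O(\exp(-R))$, so $h_p=b+P_kw$.

These maps jointly determine $\Delta$. Hence $\|\Delta\|=\max_p\|h_p(\Delta)\|_\infty$ is a norm.

*Alarms.* For each probe $p$ and each $k\in\{1,2\}$, take a root with $v=-R^2H_kx_p^0-\frac R2\mathbf 1$ whose only child is $p$, at pointer $k$. It has

$$z=R\big(\pm h_p(\Delta)-\tfrac12\mathbf 1\big)+O(1).$$

At $\Delta=0$ all alarm states tend to $-\mathbf 1$. On $\|\Delta\|=1$, some coordinate of some alarm is $1-o(1)$.

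*The chain.* Let $g_0$ be the leaf with $v=R\mathbf 1$. Let $g_j$ have $v=-R^2\mathbf 1$, first child $g_{j-1}$, and the $j$-th alarm as second child. Then

$$z=R^2\big(x_{g_{j-1}}-x_{\text{alarm}}-\mathbf 1\big)+O(R).$$

At $\Delta=0$ all states of the chain tend to $\mathbf 1$. A coordinate that is near 1 in an alarm is near $-1$ from that link onward. So on $\|\Delta\|=1$ the last link $g$ has a coordinate below $-1/2$.

Finally, let $s$ have the single child $g$, at pointer 3, with $v_1=-(n-1)R^2$ and $v_i=2nR^2$ for $i\ge2$. Then $z_i=v_i+R^2\mathbf 1^\top x_g+O(R)$, which gives properties 1 and 2. ∎

In (a) and (b), $s$ is the only positive example. The negative examples are leaves $t_j$ with $a=0$ and $v=\sigma^{-1}(\rho)e_j$, where $0<\rho<1$. Their states tend to $\rho e_j$. The function $a-1/2$ gives (H1), and pointer 3 gives (H3).

*Proof of (a).* Use the leaves $t_2,\dots,t_n$. As in [15], the obstruction is the sign of a determinant. For large $R$, the function $D=\det[x_s,x_{t_2},\dots,x_{t_n}]$ is positive at $\Delta=0$ and negative on $\|\Delta\|=1$. Wherever $D\ne0$, a suitable $C$ makes $E$ arbitrarily small.

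If $D=0$ and $\|\Delta\|\le1$, then $x_s=\sum_{j\ge2}c_jx_{t_j}$ with $c_j=1/\rho+o(1)>0$. The margins cannot then all be positive, so $E\ge\psi(0)$. Thus $\{E<\psi(0)\}$ meets both the open set $\{\|\Delta\|<1,\ D>0\}$ and its complement, but misses its boundary. ∎

*Proof of (b).* Use the leaves $t_1,\dots,t_n$. Uniformly for $\|\Delta\|\le1$ and bounded $C$,

$$E=\Psi(x_s,C)+o(1),\qquad \Psi(x,C)=\psi(C^\top x)+\sum_j\psi(-\rho C_j).$$

The point $C=c\mathbf 1$ is stationary for $\Psi(\mathbf 1,\cdot)$ when $\psi'(nc)=\rho\,\psi'(-\rho c)$. This holds at $(\rho,c)=(1,0)$. The implicit function theorem gives a solution $c(\rho)$ with

$$c'(1)=\frac{\psi'(0)}{(n+1)\psi''(0)}<0 .$$

Fix $\rho$ slightly below 1. Then $c>0$, and the Hessian of $\Psi(\mathbf 1,\cdot)$ at $c\mathbf 1$ is positive definite.

When $C$ has positive entries, $\Psi(x,C)>\Psi(\mathbf 1,C)$ for all $x\ne\mathbf 1$ in $[-1,1]^n$. So $(\mathbf 1,c\mathbf 1)$ is a strict local minimum of $\Psi$ on $[-1,1]^n\times\mathbb R^n$. Let $\Psi^*$ be its value. Choose $\eta\in(0,1/2)$ and $\delta>0$ such that $\Psi\ge\Psi^*+\delta$ at the points of this domain at sup-distance $\eta$ from it. Put

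$$Q=\{(\Delta,C):\ \|\Delta\|\le1,\ \|(x_s,C)-(\mathbf 1,c\mathbf 1)\|_\infty\le\eta\}.$$

This set is compact, and for large $R$ it contains no point with $\|\Delta\|=1$. Hence $E\ge\Psi^*+\delta-o(1)$ on $\partial Q$. The point $(0,c\mathbf 1)$ lies in $Q$ and has error $\Psi^*+o(1)$. So $Q$ is a compact trap. ∎

For (c) and (d) we use many examples that share few children. Write $B=[b,\tilde b,B_0]$ according to the label components $(1,a,v)$, and now let $t_j$ be the leaf $(1,0,e_j)$. For each pointer $k$ fix a set $N_k\subseteq\{1,\dots,n\}$, and put

$$\omega=\big(b,\ B_0,\ C,\ (\mu_{kj})_{k,\ j\in N_k}\big),\qquad \mu_{kj}=A_kx_{t_j}.$$

Fix $c>0$ such that $\psi''>0$ on $[-nc,nc]$. Let $\omega^*$ have $b=0$, $B_0=I$, $C=c\mathbf 1$, and any prescribed vectors $\mu^*_{kj}$.

**Lemma 4.3** *There is $\eta_0>0$ with the following property. Let $J$ be the total error of finitely many positive trees, and let $0<\eta\le\eta_0$. Let $Q\subseteq\{|\omega-\omega^*|\le\eta\}$ be a closed set of weights on which $B$ is bounded. Suppose that some $\theta^*\in Q$ has $\omega=\omega^*$ and*

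$$J(\theta^*)<\inf\{J(\theta):\ \theta\in\partial Q,\ |\omega-\omega^*|<\eta\}.$$

*Then $Q$ is a trap for a training set satisfying (H2), in which $T_k$ consists of the $k$-th children in the given trees and the leaves $t_j$, $j\in N_k$.*

*Proof.* A *test tree* $g$ has root label $(1,0,v)$, and has either no child or a single child $t_j$ at a pointer $k$ with $j\in N_k$. Its output $f_g$ depends only on $\omega$.

We claim that the gradients $\nabla f_g(\omega^*)$ span the space of $\omega$. Suppose that they all annihilate $\dot\omega$. The childless trees give

$$\sum_i\big[\dot C_i\,\sigma(v_i)+c\,\sigma'(v_i)(\dot b+\dot B_0v)_i\big]=0\qquad\text{for all }v .$$

Put $v=\tau y$, with the $|y_i|$ nonzero and distinct, and let $\tau\to\infty$. Varying the signs of $y$ gives $\dot C=0$. The distinct decay rates of the $\sigma'(\tau y_i)$ then give $\dot b=0$ and $\dot B_0=0$. The other test trees now give $\sum_i\sigma'(z_i)(\dot\mu_{kj})_i=0$ for all $z$, so $\dot\mu_{kj}=0$. This proves the claim.

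Choose finitely many test trees with spanning gradients. With $f_g^*=f_g(\omega^*)$, set

$$\Pi(\omega)=\sum_g\Big[\,|\psi'(-f_g^*)|\,\psi(f_g)+|\psi'(f_g^*)|\,\psi(-f_g)\Big].$$

As a function of $f_g$, each bracket has zero derivative and positive second derivative at $f_g^*$. Hence $\Pi>\Pi(\omega^*)$ on $0<|\omega-\omega^*|\le\eta_0$, for some $\eta_0>0$.

For large $K$, the set $Q$ is a trap for $K\Pi+J$. The term $K\Pi$ handles the boundary points with $|\omega-\omega^*|=\eta$, and the hypothesis handles the others. The infimum on $Q$ is positive because $C$ is bounded.

The function $K\Pi+J$ is an error function with positively weighted examples. Approximate these coefficients by rationals and clear denominators, so that they become multiplicities. Then perturb the root labels to make all copies distinct, with $a>0$ at positive roots and $a=0$ at negative roots.

Since $B$ and $C$ are bounded on $Q$, these steps change the normalized error uniformly on $Q$ by as little as we wish. So $Q$ remains a trap, and the sets $T_k$ are unchanged. ∎

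*Proof of (c).* Use $2n$ pointers, indexed by $(i,\pm)$, with $N_{(i,\pm)}=\{j:j\ne i\}$ and all $\mu^*_{kj}=0$. Let $t_i^\pm$ be the leaf $(1,1,\pm e_i)$. For each pointer $(i,\pm)$, take one positive tree with root $(1,0,0)$ and the single child $t_i^\pm$ at that pointer. Each pointer then has $n$ distinct children.

Let $D_i^\pm$ be $\pm1$ times the determinant of $[x_{t_1},\dots,x_{t_n}]$ with the $i$-th column replaced by $x_{t_i^\pm}$. At $\omega=\omega^*$,

$$D_i^\pm=\sigma(1)^{n-1}\sigma(1\pm\tilde b_i).$$

Define

$$Q=\{|\omega-\omega^*|\le\eta,\ \|\tilde b\|_\infty\le2,\ \text{all }D_i^\pm\ge0\}.$$

For small $\eta$, no point of $Q$ has $\|\tilde b\|_\infty=2$. So at a boundary point with $|\omega-\omega^*|<\eta$, some $D_i^\pm$ vanishes. There $x_{t_i^\pm}$ is a combination, with bounded coefficients, of the $x_{t_j}$ with $j\ne i$. Hence $A_{(i,\pm)}x_{t_i^\pm}=O(\eta)$, and the corresponding tree has output $O(\eta)$. No output exceeds $\|C\|_1$, so at such points

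$$J\ge\psi(0)+(2n-1)\psi(nc)-O(\eta).$$

When $b=\tilde b=0$ and $B_0=I$, the $n$ children of each pointer have independent states. We can therefore choose $\theta^*\in Q$ with $\omega=\omega^*$ and all $A_{(i,\pm)}x_{t_i^\pm}=\tau\mathbf 1$. Then $J(\theta^*)\to2n\,\psi(nc)$ as $\tau\to\infty$. Since $\psi(nc)<\psi(0)$, Lemma 4.3 applies for small $\eta$ and large $\tau$. ∎

*Proof of (d).* Use two pointers, with $N_1=N_2=\{1,\dots,n\}$ and $\mu^*_{1j}=-\mu^*_{2j}=\sigma(1)e_j$. For $\omega$ near $\omega^*$ the states $x_{t_j}$ form a basis, so $(\omega,\tilde b)$ are coordinates for the weights. At $\omega^*$ we have $A_1=I$ and $A_2=-I$.

Take two positive trees with root $(1,0,\mathbf 1)$ and the single leaf child $(1,1,0)$, at pointer 1 and at pointer 2 respectively. Each pointer then has $n+1$ distinct children. At $\omega=\omega^*$, with $y=\sigma(\tilde b)$,

$$J=\chi(y)+\chi(-y),\qquad \chi(y)=\psi\Big(c\sum_i\sigma(1+y_i)\Big).$$

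The Hessian of $\chi$ at 0 is

$$\psi''\,c^2\sigma'(1)^2\,\mathbf 1\mathbf 1^\top+\psi'\,c\,\sigma''(1)\,I,$$

with $\psi'$ and $\psi''$ evaluated at $nc\,\sigma(1)$. It is positive definite, because $\psi''>0$, $\psi'<0$ and $\sigma''(1)<0$. So $\tilde b=0$ is a strict local minimum of $J(\omega^*,\cdot)$.

Choose $\eta'$ small, and then $\eta$ so small that $J>J(\omega^*,0)$ whenever $|\tilde b|=\eta'$ and $|\omega-\omega^*|\le\eta$. Lemma 4.3 applies to the compact set $Q=\{|\omega-\omega^*|\le\eta,\ |\tilde b|\le\eta'\}$. ∎

## 5 Conclusions

The number of hidden units that makes the error of a recursive network unimodal need not depend on the size of the graphs: one more than the number of examples always suffices. Decoupling lets the brotherhood index replace the number of examples, and with $\beta$ units it also removes flat suboptimal local minima. It does not make the width irrelevant, since each of our bounds is attained by label decoupled data.

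These results describe the error surface and do not bound the running time of gradient descent. The counterexamples use real-valued labels, and we do not know whether the same thresholds are sharp for purely categorical labels.
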